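# Using the Data Twice in Slope Clustering: A Sharp Bandwidth Threshold for Cluster Proportions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Slope clustering partitions data by gradient descent on the squared gradient norm of a kernel density estimator. Zhang and Chen cluster two pooled samples in this way, then use the same observations to estimate the share of each sample in each cluster. We determine when this reuse is harmless. We assume four-times differentiable positive densities, a Morse slope function on a bounded region that the flow cannot enter, and a smooth, radial, decreasing kernel. The bandwidth $h$ is polynomially small and polynomially larger than $n^{-1/(d+6)}$. We prove an expansion of the observed share with an explicit bias of order $1/(nh^{d+1})$. For $d\ge3$, for every such pooled density and every cluster in the region, the coefficient is nonzero for a generic pair of populations. For these pairs, the Wald interval has asymptotically correct coverage if and only if $nh^{2d+2}\to\infty$. With the recommended bandwidth order $n^{-1/(d+8)}$, it is valid for $d\le5$, undercovers for $d=6$, and has limiting coverage zero for $d\ge7$, although the clusters are consistent in every dimension. A leave-one-out relabeling restores validity without sample splitting.

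**Keywords:** slope clustering; two-sample test; post-clustering inference; gradient flow; leave-one-out

## 1. Introduction

Zhang and Chen [1] refine mode-clustering by following the descent flow of the slope function $s=\|\nabla p\|^2$. One application is a local comparison of two samples. The samples are pooled and clustered, and the proportion of the first sample is computed in each cluster. These proportions give a test of equality of the two distributions. They also describe where the distributions differ and by how much, and Table 1 of [1] reports them with confidence limits for a four-dimensional cytometry dataset.

Zhang and Chen point out that this procedure uses the data twice. They justify their test by the convergence of the estimated clusters to population clusters. We ask how far that justification extends: does it also cover inference on the proportions when the two distributions differ?

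The answer depends on the dimension. An observation starts its descent at the center of its own kernel, and this kernel deflects it sideways, toward higher density. The deflection is too small to affect consistency. However, it is systematic, and its effect on the cluster counts can exceed the standard error.

Under the smoothness, Morse, kernel and bandwidth assumptions of Section 4, we prove the following.

- The empirical mass of an estimated cluster has an expansion whose bias term is an explicit flux divided by $nh^{d+1}$ (Theorem 1).
- For $d\ge3$, every admissible pooled density and every cluster in the region considered, the resulting bias in the proportion is generically nonzero (Theorem 2). The condition $nh^{2d+2}\to\infty$ is then necessary and sufficient for correct coverage. At the bandwidth order used in [1], validity ends at dimension five (Corollary 1).
- Removing an observation's own kernel when labeling it, except near critical points of the slope, gives correct coverage in every fixed dimension (Theorem 3).

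**Related work.** The closest procedure to [1] is the Morse–Smale test of Chen, Genovese and Wasserman [2], which avoids the problem by splitting the sample. Estimation and inference for flow lines are studied in [3–5], and our Lemma A3 builds on the idea of linearizing along a trajectory used in [4]. Risk bounds for mode-clustering appear in [2,6]. Selective inference after clustering [7] concerns a different target, the difference between cluster means.

Chen, Syrgkanis and Austern [8] give general sufficient conditions for reusing a sample. For a cluster indicator, they require that replacing one observation change the label of a fresh point with probability $o(1/n)$. We need no such condition, and we also identify the error beyond the threshold. Leave-in bias and its removal by leaving one out are well known for smooth functionals of kernel estimators; see Cattaneo and Jansson [9], where its order is $1/(nh^d)$. A related contrast between Lloyd's and Hartigan's $k$-means algorithms appears in [10]. Here a label is a discontinuous function of a whole trajectory. To our knowledge, neither the expansion nor the threshold was previously known.

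**Outline.** Section 2 recalls the procedure. Section 3 describes the deflection and the correction. Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A.

## 2. Review of Slope Clustering for Two Samples

Let $X_1,\dots,X_N\sim P_X$ and $Y_1,\dots,Y_M\sim P_Y$ be independent observations in $\mathbb R^d$, with densities $p_X,p_Y$ and empirical measures $\hat P_X,\hat P_Y$. Put $n=N+M$, and keep $d$ and $r_0=N/n\in(0,1)$ fixed. The pooled distribution $P$ has density $p=r_0p_X+(1-r_0)p_Y$. Its kernel density estimator (KDE) is
$$\hat p_n(x)=\frac1{nh^d}\Big\{\sum_{i=1}^NK\Big(\frac{x-X_i}h\Big)+\sum_{i=1}^MK\Big(\frac{x-Y_i}h\Big)\Big\}.$$
The slope function and its estimator are $s=\|\nabla p\|^2$ and $\hat s_n=\|\nabla\hat p_n\|^2$.

Fix a local minimum $m$ of $s$, and let $D$ be its basin of attraction under the flow of $-\nabla s$. It may be of any of the three cluster types in [1]. Let $\hat D$ be the basin, under $-\nabla\hat s_n$, of the local minimum of $\hat s_n$ nearest to $m$. The observed proportion and the population proportion of a set $A$ are
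$$\hat r=\frac{r_0\hat P_X(\hat D)}{r_0\hat P_X(\hat D)+(1-r_0)\hat P_Y(\hat D)},\qquad \theta(A)=\frac{r_0P_X(A)}{P(A)}.$$

Our target is $\theta(\hat D)$, the true composition of the cluster that was reported. Fresh data would estimate it at the root-$n$ rate for any bandwidth. Any failure below is therefore caused by reuse of the data, and not by the difference between $\hat D$ and $D$.

Write $\theta_0=\theta(D)$. For the fixed set $D$, the asymptotic variance of the observed proportion is $\sigma^2/n$, where
$$\sigma^2=\frac{\theta_0(1-\theta_0)}{P(D)}\big\{(1-\theta_0)(1-P_X(D))+\theta_0(1-P_Y(D))\big\}.$$
The Wald interval is $I_n=\hat r\pm z_{\alpha/2}\hat\sigma/\sqrt n$, where $\hat\sigma$ uses the empirical masses of $\hat D$.

## 3. Deflection of an Observation by Its Own Kernel

### 3.1. The Deflection Field

We begin with an informal calculation, which Lemma A3 makes rigorous. Let $K(u)=K_0(\|u\|)$, and put
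$$\varepsilon=\frac1{nh^{d+1}},\qquad e=-\frac{\nabla s}{\|\nabla s\|},\qquad c_K=-2\int_0^\infty\frac{K_0'(t)}t\,dt .$$
For the Gaussian kernel, $c_K=(2\pi)^{-(d-1)/2}$.

An observation at $x$ changes the velocity at $x+hu$ by about $-2(\varepsilon/h)\nabla^2K(u)\nabla p(x)$. Its trajectory leaves the kernel along the ray $u=te$, at speed $\|\nabla s(x)\|$. Since $\nabla^2K(te)=K_0''(t)ee^\top+t^{-1}K_0'(t)(I-ee^\top)$,
$$\int_0^\infty\nabla^2K(te)\,dt=-\frac{c_K}2(I-ee^\top).\tag{1}$$
The net displacement is thus about $\varepsilon w(x)$, where
$$w=\frac{c_K}{\|\nabla s\|}(I-ee^\top)\nabla p .\tag{2}$$

This displacement is perpendicular to the flow, so it carries observations across cluster boundaries. The effect is particular to the slope. In ordinary mode-clustering, the analogous integral is $\int_0^\infty\nabla K(te)\,dt=-K(0)e$, which is parallel to the flow.

For $d\ge3$, define the flux into $D$ and the bias coefficient by
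$$\mathcal L(f)=-\int_D\operatorname{div}(fw)\,dx,\qquad \Gamma=\frac{r_0\mathcal L(p_X)-\theta_0\mathcal L(p)}{P(D)}.\tag{3}$$
Under the assumptions below, the integrand has at most inverse-square singularities at finitely many points, so the integral converges absolutely. For $d\le2$, we set $\mathcal L=0$ and $\Gamma=0$.

### 3.2. A Leave-One-Out Relabeling

The calculation suggests removing an observation's own kernel before following its flow. We do so away from the critical points of the slope, where (2) is singular.

**Algorithm 1:** Leave-one-out proportions.

1. Compute $\hat p_n$, $\hat s_n$ and the clusters from all observations.
2. Tile $\mathbb R^d$ by a fixed grid of cubic blocks of side $h^{2/3}$. Call a block *steep* if $\|\nabla\hat s_n\|>h^{3/5}$ at its center.
3. For each observation in a steep block, delete its summand from $\hat p_n$ and follow the resulting slope flow from that observation. If the flow ends at a local minimum, assign the observation to the nearest local minimum of $\hat s_n$. Otherwise, leave it unassigned.
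4. Keep all other labels, and compute the proportions and Wald intervals from the new labels.

The regions $\hat D$, and hence the targets $\theta(\hat D)$, are unchanged.

## 4. Theory

**Assumptions.**

**(P)** The densities $p_X,p_Y$ have bounded continuous derivatives up to order four.

**(L)** The point $m$ lies in a bounded open set $\Omega$ with smooth boundary. Both densities are positive on $\bar\Omega$, every critical point of $s$ in $\Omega$ is nondegenerate, and $-\nabla s$ points strictly outward on $\partial\Omega$.

**(K)** The kernel $K(u)=K_0(\|u\|)$ is a smooth probability density with $K_0$ nonincreasing. It and all its derivatives decay faster than any power of $\|u\|$.

**(H)** For some $b>0$ and all large $n$, we have $h\le n^{-b}$ and $nh^{d+6}\ge n^b$.

Assumption (L) localizes the Morse assumption of [1] to a region that the flow cannot enter. Trajectories are stopped at $\partial\Omega$, and those that reach it belong to no cluster in $\Omega$. We assume neither regularity of $\partial D$ nor transversality of stable and unstable manifolds. Assumption (K) includes the Gaussian kernel and implies $c_K>0$. Assumption (H) makes the Hessian of $\hat s_n$ consistent, and it includes $h\asymp n^{-1/(d+8)}$.

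An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-J})$ for every $J$. We write $|A|$ for Lebesgue measure.

### 4.1. Expansion of the Cluster Counts

**Theorem 1** (Cost of using the data twice)**.** *Assume (P), (L), (K) and (H). There is $c>0$ such that, w.o.p., $|\hat D\triangle D|\le h^c$ and*
$$\Big|(\hat P_X-P_X)(\hat D)-(\hat P_X-P_X)(D)-\frac{\mathcal L(p_X)}{nh^{d+1}}\Big|\le h^c\Big(\frac1{\sqrt n}+\frac1{nh^{d+1}}\Big).$$
*The same holds with $Y$ in place of $X$.*

The remainder is smaller than the larger of the two natural scales, so the expansion is informative on both sides of the threshold $nh^{2d+2}\asymp1$.

### 4.2. The Lower Bound

To obtain a lower bound, we must show that the flux does not cancel. Fix $r_0$, $p$, $\Omega$ and $m$. Call a pair $(p_X,p_Y)$ *admissible* if it satisfies (P) and (L) and has pooled density $p$.

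**Theorem 2** (No cluster is exempt)**.** *Let $d\ge3$ and assume (K). For every pooled density satisfying (P) and (L), and every local minimum $m\in\Omega$ of its slope, the pairs with $\Gamma\ne0$ are open and dense among admissible pairs, in the uniform $C^4$ norm.*

The proof uses the defining feature of slope clustering: distinct critical points of $p$ belong to distinct clusters.

**Corollary 1** (Sharp threshold)**.** *Assume (P), (L), (K) and (H).*

1. *If $(nh^{2d+2})^{-1/2}\to\tau<\infty$, then $\sqrt n\{\hat r-\theta(\hat D)\}$ converges in law to $N(\tau\Gamma,\sigma^2)$.*
2. *If $nh^{2d+2}\to0$, then $nh^{d+1}\{\hat r-\theta(\hat D)\}\to\Gamma$ in probability.*

*When $\Gamma\ne0$, the probability that $\theta(\hat D)\in I_n$ tends to $1-\alpha$ if and only if $nh^{2d+2}\to\infty$. For $h\sim C_0n^{-1/(d+8)}$, its limit is*
$$\begin{cases}1-\alpha,&d\le5,\\[2pt] \Phi\big(z_{\alpha/2}-\frac{\Gamma}{C_0^7\sigma}\big)-\Phi\big(-z_{\alpha/2}-\frac{\Gamma}{C_0^7\sigma}\big)<1-\alpha,&d=6,\ \Gamma\neq0,\\[2pt] 0,&d\ge7,\ \Gamma\ne0.\end{cases}$$

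In the last case, the error has exact order $n^{-7/(d+8)}$. No constant inflation of the standard error repairs the interval. The failure already occurs for the robust cluster of a single Gaussian.

**Proposition 1** (A Gaussian example)**.** *Let $d\ge3$ and $r_0=1/2$, and assume (K). Let $p$ be the $N(0,H^{-1})$ density, where $H$ is diagonal with distinct positive entries. Let $\Omega$ be a centered open ball containing $\{x^\top Hx\le1\}$. Take smooth, compactly supported functions $0\le\psi_1,\psi_2<p$ with equal positive integrals, supported in $\{x^\top Hx<1\}$ and outside $\bar\Omega$, respectively. Then*
$$p_X=p+\psi_1-\psi_2,\qquad p_Y=p-\psi_1+\psi_2$$
*satisfy (P) and (L), and the cluster of the mode has $\Gamma<0$.*

Here the two populations agree near the cluster boundary. The cluster gains observations from both samples equally, which dilutes its true excess of the first sample.

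**Remark 1.** If $P_X=P_Y$, then $\Gamma=0$. In that case the counts are hypergeometric given the unlabeled pooled sample, by the usual permutation argument. Our lower bound concerns inference on cluster proportions and does not challenge the level of the global test in [1].

### 4.3. Validity of the Relabeling

**Theorem 3** (Validity in every dimension)**.** *Assume (P), (L), (K) and (H). Let $\tilde P_X$ be the fraction of the first sample that Algorithm 1 assigns to the cluster $\hat D$. There is $c>0$ such that, w.o.p.,*
$$\big|\tilde P_X-P_X(\hat D)-(\hat P_X-P_X)(D)\big|\le h^cn^{-1/2},$$
*and likewise for $Y$. The interval of Algorithm 1 covers $\theta(\hat D)$ with probability tending to $1-\alpha$.*

**Remark 2.** The bounds in Theorems 1 and 3 are uniform over bandwidths satisfying (H) with a given $b$. By a union bound, they hold with probability tending to one for a data-dependent bandwidth that is rounded to a multiple of $1/n$ and satisfies (H) with probability tending to one. After rounding, this covers rule (8) of [1] whenever its scale estimate converges in probability to a positive constant.

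## 5. Conclusions

Under our assumptions, consistency of slope clusters does not justify inference on their composition from the same data. For generic pairs of populations, the exact requirement is $nh^{2d+2}\to\infty$. At the bandwidth order used in [1], this holds in the dimension of their cytometry data and in one more, and fails from dimension six onward. Algorithm 1 removes the restriction.

These results are asymptotic in fixed dimension and concern the exact flow. We have not analyzed its discretization or the nearest-minimum approximation in [1]. The ratio of bias to standard error grows like $n^{(d-6)/(2d+16)}$, so its size in a given dataset depends strongly on the constants.

## Appendix A. Proofs

Throughout, $n$ is large, and $C,c$ are positive constants independent of $n$ and $h$. Let $\|f\|_j$ be the largest supremum on $\bar\Omega$ of a derivative of $f$ of order at most $j$. For a function $q$, put
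$$s_q=\|\nabla q\|^2,\qquad v_q=-\tfrac12\nabla s_q=-\nabla^2q\,\nabla q,\qquad v=v_p.$$
A *$q$-trajectory* is a forward trajectory of $v_q$.

Let $\mathcal Z$ be the finite set of critical points of $s$ in $\Omega$, let $\mathcal S\subset\mathcal Z$ be the local minima, and put $\rho(x)=\operatorname{dist}(x,\mathcal Z)$. By (P) and (L),
$$c\rho\le\|v\|\le C\rho,\qquad \|\nabla^jw\|\le C\rho^{-1-j}\quad(j=0,1,2).\tag{A1}$$

Lemmas A1–A4 are deterministic and express the influence of an observation on its own label as a change of variables. Lemma A5 bounds the error in one small cell. Lemma A6 shows that these errors cancel, because a label is influenced only by observations that are nearby or further downhill.

### A.1. Stability of the Labels

Choose $\delta>0$ and then $\delta'>0$ so small that the following hold for every $q\in\mathcal U=\{q:\|q-p\|_3\le\delta'\}$.

- The balls $B(z,2\delta)$, $z\in\mathcal Z$, and the collar $\{\operatorname{dist}(\cdot,\partial\Omega)\le2\delta\}$ are disjoint.
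- In the collar, $q$-trajectories approach $\partial\Omega$ at a rate bounded below.
- For $z\in\mathcal S$, the balls $B(z,\delta)$ and $B(z,2\delta)$ are forward invariant and are attracted to a single zero of $v_q$.
- We have $\|v_q\|\ge c$ where $\rho\ge\delta/2$. On $B(z,2\delta)$, the norm $\|\nabla v_q-\nabla v(z)\|$ is at most half the smallest absolute eigenvalue of $\nabla v(z)$.

Let $D(q)$ be the basin of the zero near $m$. It avoids the collar.

**Lemma A1.** *There is $a\in(0,1]$ such that, for $q\in\mathcal U$ and small $\gamma>0$, there is a set $\mathcal N(q,\gamma)$ of volume at most $C\gamma^a$ with the following property. If $x\in\Omega\setminus\mathcal N(q,\gamma)$, $q'\in\mathcal U$, $\|q'-q\|_2\le\gamma$ and $\|x'-x\|\le\gamma$, then $1_{D(q')}(x')=1_{D(q)}(x)$.*

**Proof.** Let $\mathcal N_t$ consist of the points whose $q$-trajectory is at distance at least $\delta$ from $\mathcal S\cup\partial\Omega$ at time $t$, and hence at all earlier times. We show that $|\mathcal N_t|\le Ce^{-ct}$.

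For $z\in\mathcal Z\setminus\mathcal S$, the symmetric matrix $\nabla v(z)$ has a nontrivial positive spectral subspace. Let $y$ be the difference of two trajectories staying in $B(z,\delta)$, and let $y^\pm$ be its projections on the positive and negative subspaces. Then
$$\frac d{dt}\big(\|y^+\|^2-\|y^-\|^2\big)\ge c\|y\|^2 .$$
If $y^-(0)=0$, this gives $\|y(0)\|^2\le4\delta^2e^{-ct}$. By Fubini's theorem, the points that stay in $B(z,\delta)$ for time $t$ have volume at most $Ce^{-ct}$.

Put $t_i=\mu^{i-i_0}t$ for $0\le i\le i_0$, with constants $i_0$ and $\mu>1$, and let $t$ be large. If a trajectory does not stay in a single ball $B(z,\delta)$ during $[t_i,t_{i+1}]$, it visits $\{\rho\ge\delta\}$ in that interval. Then $s_q$ drops by at least a fixed amount. For large $i_0$, this cannot happen for every $i$.

Each point of $\mathcal N_t$ therefore spends one entire interval in a ball around some $z\notin\mathcal S$. By Liouville's formula,
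$$|\mathcal N_t|\le C\sum_{i<i_0}e^{Ct_i}e^{-c(\mu-1)t_i}.$$
Taking $\mu$ large proves the claim.

Set $\mathcal N(q,\gamma)=\mathcal N_t$ with $t=c_1\log(1/\gamma)$. For small $c_1$, Gronwall's inequality keeps the two trajectories in the statement within $C\sqrt\gamma<\delta$ of each other up to time $t$. When the first is within $\delta$ of a minimum or of $\partial\Omega$, the second is within $2\delta$ of it. Their labels therefore agree. □

In particular,
$$|D(q)\triangle D(q')|\le C\|q-q'\|_2^a\qquad(q,q'\in\mathcal U).\tag{A2}$$
For $q\notin\mathcal U$, set $D(q)=\mathcal N(q,\gamma)=\emptyset$.

### A.2. The Deflection Map

Assumption (H) implies $b\le1/8$ and $\varepsilon\le h^5$. Put $\kappa=\min\{b/5,a/(8d)\}$ and $R=h^{2/3}$. Choose $\ell\in[h^{1-\kappa},2h^{1-\kappa}]$ with $R/\ell$ an integer, and set
$$\Lambda=\ell/h,\qquad\beta=\Lambda^{2d}\sqrt{h^d/n}.$$

Let $\tilde K(u)=K(u)\chi(u/\Lambda)$, where $\chi$ is a fixed smooth cutoff supported in $B(0,1)$ and equal to one on $B(0,1/2)$. By (K), every derivative of $K-\tilde K$ is uniformly $O(n^{-J})$ for every $J$. The truncated summand
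$$k_x(\cdot)=(nh^d)^{-1}\tilde K((\cdot-x)/h)$$
is supported in $B(x,\ell)$. Define
$$\mathcal G=\{q:\ \|q-p\|_1\le h^{7/4},\ \|q-p\|_2\le h,\ \|q-p\|_3\le h^b,\ \|q\|_4\le h^{b-1}\},$$
$$\Omega_1=\{x\in\Omega:\ \operatorname{dist}(x,\partial\Omega)>\delta/2,\ \rho(x)>R/2\}.$$
Since $\|k_x\|_3\le Ch^3$, the condition $q\in\mathcal G$ implies $q\pm k_x\in\mathcal U$.

**Lemma A2.** *For each $C_1$ there is $C_2$ with the following property. Let $q\in\mathcal G$ and $x,y\in\Omega_1$ with $s(y)\ge s(x)$. Every arc of a $q$-trajectory from $B(x,C_1\ell)$ to $B(y,C_1\ell)$ has length less than $C_2\ell$.*

**Proof.** Suppose an arc from $x'$ to $y'$ has length at least $C_2\ell$. We have $\ell=o(R)$ and $\|v_q-v\|_0\le Ch$. On the first and last portions of length $C_2\ell/2$, the norm $\|\nabla s_q\|$ is therefore at least $c\rho(x)$ and $c\rho(y)$, respectively. Hence
$$s_q(x')-s_q(y')\ge cC_2\ell\{\rho(x)+\rho(y)\}.$$
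On the other hand, (A1) and $s(x)\le s(y)$ bound this difference by $CC_1\ell\{\rho(x)+\rho(y)\}+Ch^{7/4}$. Since $h^{7/4}=o(\ell R)$, the two bounds conflict for large $C_2$. □

**Lemma A3.** *For $q\in\mathcal G$ there are $C^1$ maps $T^\pm:\Omega_1\to\Omega$ with the following properties. The $(q\pm k_x)$-trajectory from $x$ and the $q$-trajectory from $T^\pm x$ coincide after a time $o(1)$. The point $T^\pm x$ depends only on the restriction of $q$ to $B(x,C\ell)$. Moreover,*
$$\|T^\pm x-x\mp\varepsilon w(x)\|\le\frac{C\varepsilon h^\kappa}{\rho(x)},\qquad\|\nabla T^\pm(x)-I\mp\varepsilon\nabla w(x)\|\le\frac{C\varepsilon h^\kappa}{\rho(x)^2}.\tag{A3}$$

**Proof.** Fix $x_0\in\Omega_1$, put $\rho_0=\rho(x_0)$, and write $x=x_0+\rho_0\xi$ with $\xi$ near zero. Write the $(q\pm k_x)$-trajectory as $x+hu$, and measure time in units of $h/\rho_0$. Then
$$u'=V(\xi,u)\pm\lambda E(\xi,u),\qquad u(0)=0,\qquad\lambda=\frac\varepsilon{h\rho_0}\le h^3,$$
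where $V=\rho_0^{-1}v_q(x+hu)$ and
$$E=-\nabla^2\tilde K(u)\nabla q(x+hu)-h\nabla^2q(x+hu)\nabla\tilde K(u)\mp\varepsilon\nabla^2\tilde K(u)\nabla\tilde K(u).$$
We follow the solution up to time $t_*=C_3\Lambda$, with $C_3$ chosen below.

Put $\zeta=h^b$, $V_0(\xi)=v(x)/\rho_0$ and $E_0(\xi,u)=-\nabla^2K(u)\nabla p(x)$. Then $\|V_0\|\asymp1$, $\partial_\xi V_0$ is bounded, and $E_0$ is bounded in $C^2$. For $\|u\|=O(\Lambda)$, the definition of $\mathcal G$ and the bound $\ell/\rho_0\le C\zeta$ give
$$V-V_0,\quad\partial_\xi(V-V_0),\quad\partial_uV,\quad\partial_\xi\partial_uV,\quad\partial_u^2V\ =O(\zeta).$$
The last two estimates use $h\|q\|_4\le\zeta$. Also, $E-E_0=O(\zeta)$ in $C^1(\xi,u)$.

Let $\Psi_t(\xi,y)$ be the flow of $V(\xi,\cdot)$. For $t\le t_*$ and $\|y\|\le1$, its first and second variational equations give
$$\Psi_t-y-tV_0=O(\zeta\Lambda^2),\qquad\partial_y\Psi_t-I=O(\zeta\Lambda^2),$$
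both in $C^1(\xi,y)$. Substitute $u(t)=\Psi_t(\xi,y(t))$. Then $y(0)=0$ and $y'=\pm\lambda F$, where
$$F=(\partial_y\Psi_t)^{-1}E(\xi,\Psi_t)=E_0(\xi,y+tV_0)+O(\zeta\Lambda^3)\quad\text{in }C^1(\xi,y).$$
In particular, $F$ and $\partial_yF$ are bounded, and $\partial_\xi F=O(\Lambda)$. Hence $y=O(\lambda\Lambda)$ and $\partial_\xi y=O(\lambda\Lambda^2)$. Inserting these bounds in the integral equation for $y$ gives
$$y(t_*)=\pm\lambda\Big\{\int_0^\infty E_0(\xi,tV_0(\xi))\,dt+O(\zeta\Lambda^4)\Big\}\quad\text{in }C^1(\xi).$$
The tail beyond $t_*$ is absorbed in the error by (K).

Define $T^\pm x=x+hy(t_*)$. By (1), the displayed integral multiplied by $h\lambda$ equals $\varepsilon w(x)$. Since $\zeta\Lambda^4\le Ch^\kappa$, we obtain (A3).

By construction, the two trajectories in the statement meet at the original time $ht_*/\rho_0=o(1)$. By then, the $q$-trajectory from $T^\pm x$ has traveled at least $cC_3\ell$. For large $C_3$, Lemma A2 with $y=x$ shows that it never returns to $B(x,\ell)$. From then on it is also a $(q\pm k_x)$-trajectory, so the two coincide. This coincidence determines $T^\pm x$ uniquely, so the definition does not depend on $x_0$. □

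Subdivide the blocks of Algorithm 1 into half-open cubes of side $\ell$. A *cell* is such a cube that meets $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge\delta\}$. A cell is *outer* if $\rho\ge R$ throughout it, and *inner* otherwise.

**Lemma A4.** *Let $q\in\mathcal G$, let $O$ be a union of outer cells, and let $A\subset\Omega$ be Borel. Then $T^\pm$ is injective on $O$ with Jacobian determinant at least $1/2$, and*
$$\Big|\int_O(1_A\circ T^\pm-1_A)p_X\pm\varepsilon\int_{O\cap A}\operatorname{div}(p_Xw)\Big|\le C\varepsilon h^\kappa\int_O\rho^{-2}+C\big|\{y\in A:\operatorname{dist}(y,\partial O)\le C\varepsilon/R\}\big|.\tag{A4}$$
*For a single outer cell $Q$,*
$$\Big|\int_Q(1_A\circ T^\pm-1_A)p_X\Big|\le C\beta.\tag{A5}$$

**Proof.** By (A1) and (A3), $\|T^\pm x-x\|\le C\varepsilon/R=o(\ell)$ and $\|\nabla T^\pm-I\|=o(1)$. Two points with the same image are within $o(\ell)$ of each other, so $T^\pm$ is injective on the $\ell$-neighborhood of $O$. By the contraction principle, the image contains the $\ell/2$-neighborhood. Let $S$ be the inverse there. Then
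$$\int_O(1_A\circ T^\pm)p_X=\int_{A\cap T^\pm O}(p_X\circ S)\det\nabla S .$$
Using (A1), (A3) and $\varepsilon/R^2\le h^3$, we get
$$(p_X\circ S)\det\nabla S=p_X\mp\varepsilon\operatorname{div}(p_Xw)+O(\varepsilon h^\kappa\rho^{-2}).$$
The sets $T^\pm O$ and $O$ differ only within $C\varepsilon/R$ of $\partial O$. This proves (A4).

For one cell, (A4) gives the bound
$$C\varepsilon\big(\ell^dR^{-2}+\ell^{d-1}R^{-1}\big)\le\frac{C\Lambda^d}{nh^3}\le C\beta,$$
where the last step uses $nh^{d+6}\ge1$. □

### A.3. Concentration

Replace the samples by independent Poisson processes $\eta_X,\eta_Y$ with intensities $Np_X$ and $Mp_Y$, and write $\eta$ for the pair. Keep the normalizations $N$, $M$ and $n$. Conditioning on the totals being $N$ and $M$ recovers the original model, and this event has probability at least $c/n$. It therefore suffices to prove our w.o.p. statements in the Poisson model.

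We use the Mecke equation [11, Theorem 4.1]: a Poisson process $\Pi$ with intensity measure $\mu$ satisfies
$$\mathbb E\sum_{x\in\Pi}f(x,\Pi)=\int\mathbb Ef(x,\Pi+\delta_x)\,\mu(dx)$$
for nonnegative or integrable $f$.

Let $q_\eta$ be the sum of $k_x$ over both processes. Put
$$\nu(A)=\eta_X(A)/N-P_X(A),\qquad g(x,q)=1_{D(q)}(x)-1_D(x),\qquad W_Q(q)=\int_Qg(x,q)\,\nu(dx).$$
For outer cells, define
$$U_Q^+=\frac1N\sum_{x\in\eta_X\cap Q}g(x,q_\eta)-\int_Qg(x,q_\eta+k_x)p_X(x)\,dx,$$
$$U_Q^-=\frac1N\sum_{x\in\eta_X\cap Q}g(x,q_\eta-k_x)-\int_Qg(x,q_\eta)p_X(x)\,dx .$$
The Mecke equation, applied inside $Q$, gives
$$\mathbb E\big[U_Q^\pm\mid\eta|_{Q^c}\big]=0.\tag{A6}$$

**Lemma A5.** *The following hold w.o.p.*

*(a) Both $\hat p_n$ and $q_\eta$ lie in $\mathcal G$, and $|\hat D\triangle D(q_\eta)|\le1/n$. For points of $\eta_X$ in outer cells, truncating the kernel changes neither ordinary nor leave-one-out membership in the cluster.*

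*(b) For all cells, $|W_Q(\hat p_n)|\le C\beta$. For all outer cells, $|U_Q^\pm|\le C\beta$.*

**Proof.** (a) There are at most $2n$ points w.o.p., and then $\|\hat p_n-q_\eta\|_4$ is smaller than any power of $1/n$. Apply Bernstein's inequality on a polynomially fine grid. For derivatives of order $j\le4$, it bounds the uniform stochastic error w.o.p. by
$$C(nh^{d+2j})^{-1/2}\log n\le h^{3-j+2b}.$$
The bias is $O(h^2)$ for $j\le2$, $O(h)$ for $j=3$ and $O(1)$ for $j=4$. Together with (A2), this proves the first sentence.

Fix $J>0$ and put $\gamma=n^{-(J+2)/a}$. For $q\in\mathcal G$ and $x$ in an outer cell, Lemma A3 and the definition of $\mathcal N$ show that $x\in\mathcal N(q+k_x,\gamma)$ if and only if $T^+x\in\mathcal N(q,\gamma)$. By Lemmas A1 and A4, such $x$ have total volume at most $C\gamma^a$. The Mecke equation now shows that, outside an event of probability at most $Cn\gamma^a+Cn\mathbb P(q_\eta\notin\mathcal G)=O(n^{-J})$,
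$$x\notin\mathcal N(q_\eta,\gamma)\cup\mathcal N(q_\eta-k_x,\gamma)\quad\text{for all }x\in\eta_X\text{ in outer cells}.\tag{A7}$$
Lemma A1 gives the second sentence.

(b) Fix $Q$ and condition on $\eta|_{Q^c}$. Let $\mathcal H$ be the set of possible values of $q_\eta$ that lie in $\mathcal G$ and use at most $2n$ points in $Q$. We first construct a small net for $\mathcal H$.

Divide $Q$ into $O(\Lambda^{2d})$ cubes of side at most $h/\Lambda$. In each, expand $x\mapsto k_x$ about the center $x_c$ to order $j-1$. The total remainder in $\|\cdot\|_2$ is at most $C_jh^{-d-2}\Lambda^{-j}$, which is below $\gamma/8$ for a large fixed $j$. The polynomial part is determined by the $O(\Lambda^{2d})$ moments $\sum_x((x-x_c)/h)^\iota$, one for each small cube and each multi-index $\iota$ of order below $j$. These moments lie in $[-2n,2n]$ and need only be known to polynomial accuracy. Hence $\mathcal H$ has a $\gamma/2$-net $\mathcal H_0\subset\mathcal H$ in $\|\cdot\|_2$ with
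$$\log\#\mathcal H_0\le C_J\Lambda^{2d}\log n .$$

For a fixed Borel set $A\subset Q$, Bernstein's inequality gives $|\nu(A)|\le C(\sqrt{\ell^dt/n}+t/n)$ with probability at least $1-2e^{-t}$. With $t=\Lambda^{2d}\log^2n$, this bound is at most $\beta$. Thus, w.o.p., $|\nu|\le\beta$ simultaneously on
$$Q\cap D,\qquad Q\cap D(q),\qquad Q\cap\mathcal N(q,\gamma),\qquad A_q=\{x\in Q:x\in D(q-k_x)\}\qquad(q\in\mathcal H_0).$$

Choose $q\in\mathcal H_0$ within $\gamma/2$ of $q_\eta$. The sets $\hat D$ and $D(q_\eta)$ differ from $D(q)$ only inside $\mathcal N(q,\gamma)$, whose volume is $O(n^{-2})$. Therefore $W_Q(\hat p_n)$ and $W_Q(q_\eta)$ are $O(\beta)$.

For an outer cell, Lemma A3 applied to $q_\eta$ gives
$$W_Q(q_\eta)=U_Q^++\int_Q\big(1_{D(q_\eta)}\circ T^+-1_{D(q_\eta)}\big)p_X,\tag{A8}$$
so $U_Q^+=O(\beta)$ by (A5). By (A7), we may replace $q_\eta-k_x$ by $q-k_x$ in the sum defining $U_Q^-$. Hence
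$$U_Q^-=\nu(A_q)-\nu(Q\cap D)+P_X(A_q)-P_X(Q\cap D(q))+O(n^{-2}).$$
This is $O(\beta)$ by (A5) for the map $T^-$ associated with $q$. There are at most $n$ cells and $J$ is arbitrary, so a union bound completes the proof. □

**Lemma A6.** *For either sign, w.o.p.,* $\big|\sum_{Q\text{ outer}}U_Q^\pm\big|\le h^{a/5}n^{-1/2}$.

**Proof.** Call an outer cell *active* if it is contained in $\mathcal N(p,\sqrt d\,\ell)$. This is a deterministic family of at most $C\ell^{a-d}$ cells. When $q_\eta\in\mathcal G$, Lemma A1 shows that $U_Q^\pm=0$ on all other outer cells.

Split the active cells into a bounded number of classes, so that cells in one class are at least $C_4\ell$ apart, with $C_4$ large. Order one class as $Q_1,Q_2,\dots$ by increasing value of $s$ at the center, and write $U_i=U_{Q_i}^\pm$. Let $\mathcal F_i$ be generated by $\eta$ outside $\bigcup_{j>i}Q_j$. By (A6), $\mathbb E[U_i\mid\mathcal F_{i-1}]=0$.

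We next show that $U_i$ is nearly $\mathcal F_i$-measurable. Obtain $\eta'$ by resampling $\eta$ on $\bigcup_{j>i}Q_j$, and suppose that $q_\eta,q_{\eta'}\in\mathcal G$. These two functions agree outside the $\ell$-neighborhoods of the resampled cells. By Lemma A2 and the choice of $C_4$, no trajectory starting within $\ell$ of $Q_i$ reaches those neighborhoods. So $D(q_\eta)$ and $D(q_{\eta'})$ agree within $\ell$ of $Q_i$. By the locality in Lemma A3, their maps $T^\pm$ agree on $Q_i$. Consequently $U_i(\eta)=U_i(\eta')$.

Call a quantity *negligible* if it is $O(n^{-J})$ for every $J$, uniformly in $i$. The variables $U_i$ have bounded second moments, so the preceding paragraph and the Cauchy–Schwarz inequality show that $\mathbb E|U_i-\mathbb E[U_i\mid\mathcal F_i]|$ is negligible.

Let $\tilde U_i$ be $\mathbb E[U_i\mid\mathcal F_i]$ clipped to $[-C\beta,C\beta]$. By Lemma A5(b), $\mathbb E|U_i-\tilde U_i|$ is negligible. So is $\mathbb E|\mathbb E[\tilde U_i\mid\mathcal F_{i-1}]|$. Markov's inequality gives, w.o.p.,
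$$\sum_iU_i=\sum_i\big(\tilde U_i-\mathbb E[\tilde U_i\mid\mathcal F_{i-1}]\big)+O(1/n).$$
By the Azuma–Hoeffding inequality, the martingale on the right is w.o.p. at most
$$C\beta\,\ell^{(a-d)/2}\log n\le C\Lambda^{2d}h^{a/2}n^{-1/2}\log n\le Ch^{a/4}n^{-1/2}\log n$$
in absolute value. Summing over the classes proves the lemma. □

### A.4. Proofs of the Main Results

**Proof of Theorem 1.** The bound on $|\hat D\triangle D|$ follows from (A2) and Lemma A5(a). For the expansion, write
$$\nu(\hat D)-\nu(D)=\sum_QW_Q(\hat p_n).$$
Since $\kappa\le1/40$,
$$h^{-2d/5}\beta\le Ch^{d/20}n^{-1/2}.\tag{A9}$$
There are $O(h^{-d/3})$ inner cells, so Lemma A5(b) and (A9) put their total contribution into the remainder.

On the outer cells, Lemma A5(a) lets us replace $\hat p_n$ by $q_\eta$ at a total cost of $O(1/n)$. Let $O$ be their union, and put $A=D(q_\eta)$. By (A8) and Lemma A6, it remains to evaluate
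$$\int_O(1_A\circ T^+-1_A)p_X.\tag{A10}$$

The set $A$ avoids the collar. The part of $\partial O$ near $A$ therefore lies on faces of the $O((R/\ell)^{d-1})$ cells whose closures meet $\{\rho=R\}$. The last term of (A4) is thus $O(\varepsilon R^{d-2})$.

For $d\le2$, (A4) shows that (A10) is $O(\varepsilon/R)$. By (H), $\varepsilon\le hn^{-1/2}$ in these dimensions, so (A10) belongs to the remainder.

For $d\ge3$, we have $\rho^{-2}\in L^{5/4}(\Omega)$. By (A2) and Hölder's inequality,
$$\int_{(O\cap A)\triangle D}\rho^{-2}\le C\big(R^{d-2}+h^{a/5}\big).$$
By (A4), expression (A10) equals $\varepsilon\mathcal L(p_X)+O\big(\varepsilon(h^\kappa+R^{d-2}+h^{a/5})\big)$. This proves the expansion. The argument for $Y$ is identical. □

**Proof of Corollary 1.** At $(P_X(D),P_Y(D))$, the map $(x,y)\mapsto r_0x/\{r_0x+(1-r_0)y\}$ has gradient
$$P(D)^{-1}\big(r_0(1-\theta_0),\,-(1-r_0)\theta_0\big).$$
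By Theorem 1, both the true and the empirical masses of $\hat D$ converge to this point. In particular, $\hat\sigma\to\sigma>0$ in probability. The mean value theorem gives
$$\hat r-\theta(\hat D)=\frac{r_0(1-\theta_0)(\hat P_X-P_X)(D)-(1-r_0)\theta_0(\hat P_Y-P_Y)(D)}{P(D)}+\varepsilon\Gamma+o_P(n^{-1/2}+\varepsilon).$$
The first term, multiplied by $\sqrt n$, tends in law to $N(0,\sigma^2)$. This proves both limits. The equivalence follows by passing to subsequences along which $\sqrt n\,\varepsilon$ converges in $[0,\infty]$. Finally, $h\sim C_0n^{-1/(d+8)}$ gives $\sqrt n\,\varepsilon\sim C_0^{-(d+1)}n^{(d-6)/(2d+16)}$. □

**Proof of Theorem 2.** We first show that $\mathcal L$ does not vanish on $C_c^\infty(\Omega\setminus\mathcal Z)$.

For $\varphi\in C_c^1(\Omega)$, the flow of $\varphi\nabla s$ maps $D$ onto itself. Differentiating the volume of its image gives $\int_D\operatorname{div}(\varphi\nabla s)=0$. The term of (2) parallel to $\nabla s$ can therefore be dropped:
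$$\mathcal L(f)=-c_K\int_D\operatorname{div}\Big(\frac{f\,\nabla p}{\|\nabla s\|}\Big),\qquad f\in C_c^1(\Omega\setminus\mathcal Z).\tag{A11}$$

Suppose this vanishes for all smooth $f$, and hence for all $f\in C_c^1(\Omega\setminus\mathcal Z)$. Then $\nabla p\cdot\nabla1_D=0$ as a distribution on $\Omega\setminus\mathcal Z$. There $\nabla p\ne0$, and in each flow box of $\nabla p$ the function $1_D$ is almost everywhere independent of the flow coordinate.

Let $G$ be the set of points of $\Omega\setminus\mathcal Z$ having a neighborhood on which $1_D=1$ almost everywhere. Then $D\setminus\mathcal Z\subset G\subset\bar D$. Moreover, membership in $G$ is constant along arcs of $\nabla p$-orbits in $\Omega\setminus\mathcal Z$.

The finitely many $\nabla p$-orbits that meet $\mathcal Z$ have measure zero. Choose $x\in D$ outside them. Its whole orbit stays in $G$, and hence in the compact set $\bar D\subset\Omega$. Its forward and backward limit sets contain critical points of $p$ with different values of $p$. Thus $\bar D$ contains two critical points of $p$.

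Every critical point of $p$ in $\Omega$ is a nondegenerate minimum of $s$ and has its own open basin. Only $m$ can therefore lie in $\bar D$, a contradiction.

Now write $p_X=p+\psi/r_0$ and $p_Y=p-\psi/(1-r_0)$. By (3),
$$P(D)\,\Gamma=\mathcal L(\psi)-\frac{\mathcal L(p)}{P(D)}\int_D\psi .\tag{A12}$$
This is a continuous linear functional of $\psi$. Suppose it vanishes for all admissible pairs. Any $\psi\in C_c^\infty(\Omega\setminus\mathcal Z)$ becomes admissible after adding a bump in $\Omega\setminus\bar D$ to make its integral zero, and then rescaling. So (A12) vanishes for all such $\psi$.

If $\psi$ is supported in $D\setminus\mathcal Z$, then $\mathcal L(\psi)=0$. Taking $\int\psi\ne0$ forces $\mathcal L(p)=0$. Then (A12) gives $\mathcal L=0$ on $C_c^\infty(\Omega\setminus\mathcal Z)$, which we have excluded.

Thus some admissible pair has $\Gamma\ne0$. Openness follows from continuity, and density follows by taking convex combinations with that pair. □

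**Proof of Proposition 1.** Let $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Direct differentiation gives
$$v_i(x)=p(x)^2\lambda_ix_i\Big(\sum_j\lambda_j^2x_j^2-\lambda_i\Big).$$
The zeros are the origin and the points $\pm\lambda_i^{-1/2}$ on the $i$th axis. Up to a positive factor, the eigenvalues of $\nabla v$ are $-\lambda_j^2$ at the origin. At the other zeros, they are $2\lambda_i^2$ and $\lambda_j(\lambda_i-\lambda_j)$ for $j\ne i$. Also,
$$x^\top v=p^2(x^\top H^2x)(x^\top Hx-1),$$
which is positive on $\partial\Omega$. Hence (P) and (L) hold.

The Cauchy–Schwarz inequality gives $x^\top Hv\le p^2(x^\top H^3x)(x^\top Hx-1)$. Therefore $D$ contains $\{x^\top Hx<1\}$.

The nonnegative orthant is invariant, and there the Jacobian of $v/p^2$ has nonnegative off-diagonal entries. By the Kamke comparison theorem [12, Chapter 3], its flow preserves the coordinatewise order. By symmetry, $1_D$ is nonincreasing in each $|x_i|$. Consequently,
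$$\mu=\nabla p\cdot\nabla1_D=-p\sum_i\lambda_ix_i\,\partial_i1_D$$
is a nonnegative measure supported on $\partial D$. By the proof of Theorem 2, it is nonzero on $\Omega\setminus\mathcal Z$.

For smooth $f\ge0$, apply (A11) after cutting $f$ off near $\partial\Omega$ and within distance $t$ of $\mathcal Z$. The cutoff changes $\mathcal L(f)$ by $O(t^{d-2})$. Letting $t\downarrow0$ gives
$$\mathcal L(f)=c_K\int_{\partial D\setminus\mathcal Z}\frac f{\|\nabla s\|}\,d\mu .$$
Thus $\mathcal L(p)>0$ and $\mathcal L(\psi_1)=\mathcal L(\psi_2)=0$. By (A12),
$$\Gamma=-\frac{\mathcal L(p)}{2P(D)^2}\int\psi_1<0.\qquad\square$$

**Proof of Theorem 3.** Work on the events of Lemmas A5 and A6. We have $\|\nabla\hat s_n-\nabla s\|_0\le Ch$. By (A1), every cell in a steep block is outer, and every other cell lies within $Ch^{3/5}$ of $\mathcal Z$. There are $O(h^{-2d/5})$ cells of the latter kind. By Lemma A5(a),
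$$\tilde P_X-P_X(\hat D)-\nu(D)=\sum_{Q\text{ outer}}U_Q^--\sum_{Q\text{ outer, not steep}}U_Q^-+\sum_{Q\text{ not steep}}W_Q(\hat p_n)+O(1/n).$$
Lemma A6 bounds the first sum. Lemma A5(b) and (A9) bound the other two. The same argument applies to $Y$. Coverage follows as in Corollary 1, with the bias term absent. □
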